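# A FREE-NODE INTERPOLATION APPROACH TO PRINCIPAL–AGENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

This paper asks whether polynomial interpolation of the agent's expected utility can represent the incentive constraint of a moral hazard problem without error. We take effort in a compact interval, assume known bounds on the $n$th derivative of expected utility, and let the principal choose the $n$ interpolation nodes. The resulting program is exact if, for each contract, either the bounds have a common sign or expected utility varies by at least an explicit threshold. The constant in the threshold is sharp. The program contains the first-order approach for concave expected utility and the sum of squares approach for polynomial expected utility. It also covers normally distributed output with variance $\sigma^2$, a polynomial effort cost with nonnegative coefficients, and all measurable contracts between a floor and a cap. In that model $O(\sigma^{-2})$ nodes suffice as $\sigma\to0$. If the cap is high enough, no reformulation based on linear functionals of the contract can improve this order. With two or more tasks and a high cap, no finite number of functionals suffices.

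KEYWORDS: Moral hazard, first-order approach, Hermite interpolation, sums of squares, exact reformulation.

## 1. INTRODUCTION

THE INCENTIVE CONSTRAINT of a moral hazard problem with continuous effort consists of infinitely many inequalities, one for each action that the agent could take. Two well-known hypotheses reduce it to finitely many conditions. If the agent's expected utility is concave in effort, his first-order condition suffices (Rogerson (1985)). If it is polynomial or rational in effort, a sum of squares identity suffices (Renner and Schmedders (2015)). Some of the most familiar models satisfy neither hypothesis. An example is output equal to effort plus normal noise, with bonuses or options among the admissible contracts.

Renner and Schmedders treat such models by interpolating expected utility at Chebyshev nodes and applying their reformulation to the interpolant. The second step is exact, but the first changes the set of incentive-compatible contracts. Their method already gives the principal auxiliary variables with which to prove that the agent will obey. We ask what happens if the interpolation nodes are added to these variables. Can finitely many nodes make the first step exact as well, and how many are needed?

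There is an obvious obstacle. The agent may be indifferent, or nearly so, among several actions whose locations depend on the contract. At those actions there is no slack to absorb an interpolation error, however small. We show that free nodes overcome this obstacle. Suppose that effort lies in an interval of length $\ell$ and that the $n$th derivative of expected utility is bounded in absolute value by $n!\,\kappa$. Then $n$ nodes are enough for every contract under which expected utility varies by at least $\kappa\ell^n$. This condition places no restriction on ties or on the curvature at a best response, and the constant in it cannot be lowered. If the $n$th derivative is known to have a constant sign, no condition on the variation is needed (Theorem 1).

The theorem imposes no structure on the set of contracts, which may be infinite-dimensional. We apply it to the normal model with bounded pay and a polynomial cost with nonnegative coefficients. Let $\sigma^2$ be the variance of output, and let $R$ be, roughly, the effort whose cost exhausts the range of pay. About $eR^2/\sigma^2$ nodes describe all incentive-compatible measurable contracts, provided that this number exceeds the degree of the cost. If the range of pay is large enough and $\sigma\le R/40$, every description by linear functionals of the contract needs more than $R^2/(400\sigma^2)-3$ of them (Theorem 2). With two or more tasks and a large range of pay, no finite number is enough (Theorem 3).

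The literature on moral hazard has mostly sought conditions under which the first-order approach finds the optimum; see Jewitt (1988), Kirkegaard (2017), and Azevedo and Wolff (2026). The last paper validates the approach for normal output and standard utility functions at high reservation utility, and illustrates its failure at low reservation utility. Mirrlees (1999), Araujo and Moreira (2001), and Ke and Ryan (2018) characterize optimal contracts under further hypotheses by including alternative best responses. To our knowledge, no finite exact description of the whole feasible set of the normal model was available. For analytic data and a compact semianalytic set of contracts in finite dimension, some finite description with auxiliary variables exists by the complement theorem of Gabrielov (1968). That theorem supplies no explicit program and does not apply to arbitrary contracts.

In optimization, Papp (2017) combines high-degree interpolants with sums of squares to approximate semi-infinite programs. Floudas and Stein (2007) and Chevillard et al. (2011) use derivative bounds to obtain rigorous one-sided approximations. Our question is when such an approximation loses nothing at a fixed finite size. The tools come from approximation theory. Bounding a function from samples and a derivative bound is the subject of optimal recovery (Micchelli, Rivlin, and Winograd (1976)). The constant-sign case of our theorem is close to the representation theorem of Karlin (1963) for Chebyshev systems. Equalizing maxima over the gaps between nodes is a known device (de Boor and Pinkus (1978)). The order $R^2/\sigma^2$ also arises in counting the modes of Gaussian mixtures (Polyanskiy and Wu (2020)). Our contributions are the exact program, its sharp threshold, and the matching bounds for incentive constraints.

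Section 2 states the model and Section 3 collects background results. Section 4 presents the main theorem. Section 5 treats normal and lognormal output, Section 6 treats several tasks, and Section 7 concludes.

## 2. THE PRINCIPAL–AGENT MODEL

The principal offers a contract $w$ from a set $W$, and the agent chooses an action from $A$. Until Section 6, $A=[\alpha,\beta]$ with $\alpha<\beta$. The expected utilities of the principal and the agent are $U(w,a)$ and $V(w,a)$. The principal solves

$$
\max_{w\in W,\ a\in A}U(w,a)\quad\text{s.t.}\quad a\in\arg\max_{b\in A}V(w,b),\qquad V(w,a)\ge\underline V. \tag{1}
$$

A pair $(w,a)$ that satisfies the first constraint is *incentive compatible*.

We call a program with objective $U$ and additional variables *exact* if the projection of its feasible set onto $W\times A$ is the feasible set of (1). An exact program has the same value and the same optimal pairs $(w,a)$ as (1), whatever the function $U$. The reformulation in Renner and Schmedders (2015, Theorem 1) is exact in this sense.

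## 3. SUMS OF SQUARES AND INTERPOLATION

### 3.1. *Nonnegative Polynomials on an Interval*

Write $\mathbf v_D(b)=(1,b,\dots,b^D)^T$. We use the Markov–Lukács theorem in the following form.

LEMMA 1—Renner and Schmedders (2015, Lemma 1 and Proposition 2): *A polynomial $p$ of degree at most $2D$ is nonnegative on $A$ if and only if*

$$
p(b)=\mathbf v_D(b)^TQ^{(0)}\mathbf v_D(b)+(b-\alpha)(\beta-b)\,\mathbf v_{D-1}(b)^TQ^{(1)}\mathbf v_{D-1}(b)
$$

*for some symmetric positive semidefinite matrices $Q^{(0)}$ and $Q^{(1)}$.*

### 3.2. *Interpolation With Derivative Bounds*

Let $I\supseteq A$ be an interval, $n\ge1$, and $f\in C^n(I)$. For nodes $x=(x_1,\dots,x_n)\in A^n$, define

$$
\omega_x(b)=\prod_{i=1}^n(b-x_i),\qquad H_xf(b)=\sum_{i=1}^nf[x_1,\dots,x_i]\prod_{j<i}(b-x_j),
$$

where brackets denote divided differences. Nodes may coincide. At a node of multiplicity $m$, the Hermite interpolant $H_xf$ matches the derivatives of $f$ of orders $0,\dots,m-1$. Its coefficients are continuous and symmetric functions of $x$. For every $b\in I$ there is $\xi\in I$ with

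$$
f(b)=H_xf(b)+\frac{f^{(n)}(\xi)}{n!}\,\omega_x(b). \tag{2}
$$

See de Boor (2005) for these facts.

Suppose that $\kappa_-\le f^{(n)}/n!\le\kappa_+$ on $I$. We call

$$
P_\pm=H_xf+\kappa_\pm\omega_x \tag{3}
$$

the *envelope polynomials*. Both agree with $f$ at the nodes, and (2) gives

$$
\min\{P_+(b),P_-(b)\}\le f(b)\le\max\{P_+(b),P_-(b)\}\qquad\text{for all }b\in I. \tag{4}
$$

Throughout, we write

$$
\kappa=\max\{|\kappa_-|,|\kappa_+|\},\qquad r(b)=\max_{z\in A}|b-z|.
$$

### 3.3. *A Covering Lemma*

LEMMA 2—Knaster, Kuratowski, and Mazurkiewicz (1929): *Let $C_0,\dots,C_n$ be closed subsets of the simplex $\Delta=\{t\in\mathbb R_+^{n+1}\mid\sum_{j=0}^nt_j=\beta-\alpha\}$. If every $t\in\Delta$ belongs to some $C_j$ with $t_j>0$, then the sets $C_0,\dots,C_n$ have a common point.*

## 4. THE FREE-NODE APPROACH FOR $A\subset\mathbb R$

We state the main theorem, apply it to a classical example, and then prove it. A discussion of its scope follows.

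### 4.1. *The Main Theorem*

ASSUMPTION 1—Derivative Bounds: *There are an integer $n\ge1$, an interval $I\supseteq A$, and functions $\kappa_-,\kappa_+:W\to\mathbb R$ such that each $V(w,\cdot)$ extends to a function in $C^n(I)$ with*

$$
\kappa_-(w)\le\frac1{n!}\frac{\partial^nV}{\partial b^n}(w,b)\le\kappa_+(w)\qquad\text{for all }b\in I.
$$

ASSUMPTION 2—Sign or Variation: *Each $w\in W$ satisfies at least one of the following conditions.*

(i) $\kappa_-(w)\kappa_+(w)\ge0$.

(ii) *There is $b\in I$ with $\max_{z\in A}V(w,z)-V(w,b)\ge\kappa(w)\,r(b)^n$.*

Condition (ii) asks only that one effort level, which need not be feasible, be sufficiently unattractive. It holds whenever the maximum and the minimum of $V(w,\cdot)$ on $A$ differ by at least $\kappa(w)(\beta-\alpha)^n$.

Put $D=\lceil n/2\rceil$ and consider the program

$$
\max\ U(w,a)\quad\text{over }w\in W,\ a\in A,\ x\in A^n,\ Q_\pm^{(0)},\ Q_\pm^{(1)} \tag{5}
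$$

subject to

$$
\begin{aligned}
&V(w,a)-H_x[V(w,\cdot)](b)-\kappa_\pm(w)\,\omega_x(b)\\
&\qquad=\mathbf v_D(b)^TQ_\pm^{(0)}\mathbf v_D(b)+(b-\alpha)(\beta-b)\,\mathbf v_{D-1}(b)^TQ_\pm^{(1)}\mathbf v_{D-1}(b),
\end{aligned}\tag{5.a}
$$

$$
Q_\pm^{(0)},\,Q_\pm^{(1)}\succcurlyeq0, \tag{5.b}
$$

$$
V(w,a)\ge\underline V. \tag{5.c}
$$

For each sign, (5.a) is an identity between polynomials in $b$. It therefore amounts to $2D+1$ scalar equations.

THEOREM 1: *Let $A=[\alpha,\beta]$ and suppose that Assumption 1 holds.*

(1) *At every feasible point of (5), the pair $(w,a)$ is feasible for problem (1).*

(2) *If Assumption 2 also holds, then (5) is exact.*

(3) *For every $n\ge1$ and $\theta\in(0,1)$, the preceding statement becomes false if $\kappa(w)$ is replaced by $\theta\kappa(w)$ in Assumption 2(ii).*

### 4.2. *An Illustrative Example*

EXAMPLE 1: Consider the counterexample of Mirrlees (1999) to the first-order approach, in the compact form used by Renner and Schmedders (2015, Section 5.1):

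$$
V(w,b)=we^{-(b+1)^2}+e^{-(b-1)^2},\qquad W=[0,1],\quad A=[-1,1].
$$

For a standard normal variable $Z$ we have $e^{-b^2}=\mathbb E\cos(\sqrt2Zb)$. The eighth derivative of this function is thus bounded by $2^4\,\mathbb EZ^8=8!/24$. Assumption 1 holds with $n=8$ and $\kappa_\pm=\pm1/12$. Moreover, $r(0)=1$ and

$$
V(w,1)-V(w,0)\ge1+e^{-4}-2e^{-1}>0.28>1/12.
$$

Hence eight free nodes reproduce the feasible set exactly. This includes the optimal contract $w=1$, at which the agent has two best responses.

### 4.3. *Proof of Theorem 1*

The main step is to show that the nodes can be placed so that neither envelope polynomial exceeds the maximum of the function.

PROPOSITION 1: *Let $f\in C^n(I)$ satisfy $\kappa_-\le f^{(n)}/n!\le\kappa_+$ on $I$, and put $M=\max_Af$. Suppose that $\kappa_-\kappa_+\ge0$, or that $M-f(b)\ge\kappa\,r(b)^n$ for some $b\in I$. Then there are nodes $x\in A^n$ for which $P_+\le M$ and $P_-\le M$ on $A$.*

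PROOF: Suppose that no such nodes exist. The function $x\mapsto\max_{b\in A}\max\{P_+(b),P_-(b)\}$ is continuous on the compact set $A^n$, so its minimum exceeds $M$. Fix $\rho$ strictly between $M$ and that minimum.

*Step 1: For some nodes, the upper envelope exceeds $\rho$ in every gap.* Given $t\in\Delta$, let $x_i=\alpha+t_0+\dots+t_{i-1}$ for $i=1,\dots,n$, and put $x_0=\alpha$ and $x_{n+1}=\beta$. For $j=0,\dots,n$, the $j$th gap $[x_j,x_{j+1}]$ has length $t_j$. Define the continuous functions

$$
e_j(t)=\max_{b\in[x_j,x_{j+1}]}\max\{P_+(b),P_-(b)\}-\rho.
$$

By the choice of $\rho$, we have $\max_je_j(t)>0$ for every $t$. If $t_j=0$, the $j$th gap consists of one of the nodes $x_1,\dots,x_n$. There $P_\pm=f\le M$, and so $e_j(t)<0$.

The closed sets $C_j=\{t\in\Delta\mid e_j(t)=\max_ie_i(t)\}$ therefore satisfy the hypothesis of Lemma 2. At a common point, $e_0=\dots=e_n>0$. Fix the corresponding nodes. Each gap contains a point $y_j$, which cannot be a node, with $\max\{P_+(y_j),P_-(y_j)\}>\rho$. Thus

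$$
\alpha\le y_0<x_1<y_1<\dots<x_n<y_n\le\beta.
$$

*Step 2: Each of $P_+-\rho$ and $P_--\rho$ has $n$ zeros in $A$.* We have $P_+-P_-=(\kappa_+-\kappa_-)\omega_x$, and $\omega_x(y_j)$ has sign $(-1)^{n-j}$. Hence $P_+(y_j)>\rho$ when $n-j$ is even, and $P_-(y_j)>\rho$ when $n-j$ is odd.

At each node, $P_\pm(x_i)=f(x_i)<\rho$. Of the two neighbors $y_{i-1}$ and $y_i$, one has each parity. So $P_+-\rho$ has a zero strictly between $x_i$ and one neighbor, and $P_--\rho$ has a zero strictly between $x_i$ and the other. These open intervals are pairwise disjoint. Each polynomial therefore has $n$ distinct zeros in $A$. Its degree is at most $n$ and its coefficient of $b^n$ is $\kappa_\pm$, so

$$
P_\pm(b)-\rho=\kappa_\pm\prod_{i=1}^n(b-z_i^\pm),\qquad z_i^\pm\in A. \tag{6}
$$

*Step 3: Both hypotheses fail.* All $z_i^+$ lie to the left of $y_n$, and $P_+(y_n)>\rho$. Hence $\kappa_+>0$. All $z_i^-$ lie to the left of $x_n$, and $P_-(x_n)<\rho$. Hence $\kappa_-<0$, and $\kappa_-\kappa_+<0$. Finally, (4) and (6) give, for every $b\in I$,

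$$
M-f(b)<\rho-f(b)\le\max\{\rho-P_+(b),\,\rho-P_-(b)\}\le\kappa\,r(b)^n.
$$

This contradiction proves the proposition. *Q.E.D.*

PROOF OF THEOREM 1: Write $f=V(w,\cdot)$. By Lemma 1, matrices that satisfy (5.a) and (5.b) exist if and only if $P_+\le f(a)$ and $P_-\le f(a)$ on $A$.

(1) These inequalities and (4) imply that $f\le f(a)$ on $A$.

(2) If $(w,a)$ is feasible for problem (1), then $f(a)=\max_Af$. Proposition 1 supplies the required nodes.

(3) Take a single contract with $f(b)=-\theta(b-\alpha)^n$, and let $I=A$, $\kappa_\pm=\pm1$, and $\underline V=0$. The weakened condition holds at $b=\beta$, and $a=\alpha$ is feasible for problem (1). By (2), $P_\pm=f+(\theta\pm1)\omega_x$. Feasibility in (5) would require

$$
(1+\theta)\,\omega_x(b)\le\theta(b-\alpha)^n\quad\text{and}\quad-(1-\theta)\,\omega_x(b)\le\theta(b-\alpha)^n\qquad\text{on }A.
$$

Then $\omega_x$ vanishes to order $n$ at $\alpha$, so $\omega_x(b)=(b-\alpha)^n$. This violates the first inequality. *Q.E.D.*

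### 4.4. *Discussion of the Assumptions and Limitations*

Condition (i) contains both reformulations mentioned in the Introduction. If $V$ is a polynomial in effort of degree less than $n$, take $\kappa_\pm=0$. The nodes drop out and (5) becomes the polynomial case of the Renner–Schmedders program. Their rational case follows by first multiplying $V(w,\cdot)-V(w,a)$ by its positive denominator. If $V$ is concave and $C^2$ in effort, take $n=2$, $\kappa_+=0$, and $x_1=x_2=a$. The upper envelope is then the tangent line at $a$, and (5.a) and (5.b) express the first-order condition.

Condition (i) also gives higher-order versions of Rogerson's convexity condition. Suppose that there are $N$ outcomes with cumulative probabilities $F_i(b)$, that effort costs $c(b)$, and that $W$ consists of nondecreasing utility payments $w_1\le\dots\le w_N$. Then

$$
V(w,b)=w_N-\sum_{i<N}(w_{i+1}-w_i)F_i(b)-c(b).
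$$

If the $F_i$ and $c$ are $C^n$ and their $n$th derivatives are all nonnegative, or all nonpositive, one of the bounds can be set to zero and (5) is exact.

The freedom of the nodes is essential. If the bounds in Assumption 1 are strict and $a$ is not a node, then (2) shows that one envelope polynomial exceeds $V(w,a)$ at $a$. With fixed nodes, (5) would confine the agent to a grid.

The proof of Proposition 1 is topological. At the cost of a factor of three, the nodes can be obtained from convex problems. They are Chebyshev nodes for a weight determined by the agent's loss from deviating.

PROPOSITION 2: *In the setting of Proposition 1, suppose that $M-f(b_0)\ge3\kappa\,r(b_0)^n$ for some $b_0\in I$. For $\eta>0$, put $p=M+\eta-f$, and let $\omega$ minimize $\max_A(|\omega|/p)$ among monic polynomials of degree $n$. Then $\omega$ has $n$ zeros in $A$, and with these nodes $P_\pm\le M+\eta$ on $A$. Every limit point of the nodes as $\eta\downarrow0$ satisfies the conclusion of Proposition 1.*

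PROOF: Let $E>0$ be the minimum. By Chebyshev's alternation theorem (Cheney (1966, Chapter 3)), $\omega/p$ takes the values $E$ and $-E$ alternately at $n+1$ points of $A$. So $\omega$ has $n$ zeros in $A$.

Each of the functions $p\pm\omega/E$ is nonnegative on $A$ and vanishes at every second alternation point. Zeros in the interior of $A$ are at least double, and only the first and last alternation points can be endpoints. Each function therefore has at least $n$ zeros in $A$, counted with multiplicity. Applying (2) at these zeros gives

$$
|p(b_0)\pm\omega(b_0)/E|\le(\kappa+1/E)\,r(b_0)^n.
$$

Hence $3\kappa\,r(b_0)^n<p(b_0)\le(\kappa+1/E)\,r(b_0)^n$, and $2\kappa<1/E$. By (2) and (3), $P_\pm-f\le2\kappa|\omega|\le p$ on $A$. The last assertion follows by continuity. *Q.E.D.*

For an analytic function with a small radius of convergence, condition (ii) may fail for every $n$. A fixed subdivision of $A$ removes this difficulty.

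COROLLARY 1: *Let $I\supseteq A$ be a compact interval. Suppose that there are $K,\tau,\delta>0$ such that every $V(w,\cdot)$ is smooth on $I$, varies by at least $\delta$ on $I$, and satisfies $|\partial_b^jV|\le Kj!\,\tau^{-j}$ there for all $j\ge1$. Divide $A$ into finitely many intervals of equal length $\ell<\tau$. Impose (5.a) and (5.b) on each interval, with its own nodes and matrices and with $\kappa_\pm=\pm K\tau^{-n}$. The resulting program is exact for all sufficiently large $n$.*

PROOF: By the Arzelà–Ascoli theorem, the functions $V(w,\cdot)-V(w,\alpha)$ have compact closure in $C^\infty(I)$. Every function in the closure obeys the same bounds. It is therefore analytic and nonconstant, and hence nonconstant on each interval of the subdivision. By compactness, the variation on each interval is at least some $\delta'>0$ independent of $w$. Once $K(\ell/\tau)^n\le\delta'$, Proposition 1 applies on every interval. The proof of Theorem 1 then goes through. *Q.E.D.*

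For example, let output be effort plus logistic or Student $t$ noise, let utility from pay be uniformly bounded, and let the cost of effort be an additively separable nonconstant polynomial. These densities are holomorphic in a strip, with an integrable majorant, so Cauchy's estimates give the derivative bounds. The variation condition holds on a long interval $I$ because the cost is unbounded.

The approach has two limitations. It requires derivative bounds, although crude ones suffice in our examples. Also, (5) evaluates $V$ at variable nodes, so it is generally neither convex nor polynomial. We make no claim about the cost of solving it to global optimality.

## 5. NORMAL AND LOGNORMAL OUTPUT

### 5.1. *The Normal Model With Arbitrary Contracts*

We now assume separable utility and measure pay in units of the agent's utility. Since $U$ is arbitrary, this choice of units does not restrict risk preferences. For a standard normal variable $Z$ and $\sigma>0$, write $Gw(b)=\mathbb E\,w(b+\sigma Z)$.

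ASSUMPTION 3—Normal Model: *The action set is $A=[0,1]$, and $W$ is the set of all measurable functions $w:\mathbb R\to[0,\bar w]$, where $\bar w>0$. Expected utility is $V(w,b)=Gw(b)-c(b)$, where $c$ is a nonconstant polynomial with nonnegative coefficients and $c(0)=0$.*

To compare (5) with other reformulations, we count how many numbers must be known about a contract to be sure that the agent obeys.

DEFINITION 1: Linear functionals $\Lambda_1,\dots,\Lambda_k$ on the bounded measurable functions *certify* the pair $(w,a)$ if $(w',a)$ is incentive compatible for every $w'\in W$ with $\Lambda_iw'=\Lambda_iw$ for all $i$.

Suppose that an exact reformulation of the incentive constraint depends on $w\in W$ only through $k$ linear functionals. These may depend on $a$ and on any auxiliary variables. Holding those variables fixed shows that every incentive-compatible pair is certified by $k$ functionals. The definition thus covers reformulations built from values and derivatives of $V$, from moments of the contract, or from its coefficients in any basis.

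THEOREM 2: *Suppose that Assumption 3 holds. Let $R$ be the smallest number with $R\ge1$ and $c(R)\ge3\bar w/2$.*

(1) *If $n>\deg c$ and $n\ge eR^2/\sigma^2$, then (5) is exact with $\kappa_\pm=\pm\bar w/(2\sigma^n\sqrt{n!})$. Every incentive-compatible pair is certified by $n+1$ linear functionals.*

(2) *Suppose that $\bar w\ge3c(2)$ and $\sigma\le R/40$. For every $a\in A$ there is an incentive-compatible pair $(w,a)$ whose certification requires more than*

$$
\frac{R^2}{400\,\sigma^2}-3
$$

*linear functionals.*

The two bounds have the same order in both $\sigma$ and $R$. Since $R\to\infty$ as $\bar w\to\infty$, no fixed number of functionals suffices when the cap is removed. The lower bound concerns the worst case over incentive-compatible contracts. A particular optimal contract may need fewer functionals.

### 5.2. *Proof of Theorem 2*

We first record a standard estimate.

LEMMA 3: *If $w(b+\sigma Z)$ has finite variance $S^2$, then $Gw$ is smooth and*

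$$
\frac{|(Gw)^{(n)}(b)|}{n!}\le\frac{S}{\sigma^n\sqrt{n!}}\qquad\text{for all }n\ge1.
$$

PROOF: We have $Gw(b+\sigma t)=\mathbb E[w(b+\sigma Z)e^{tZ-t^2/2}]$. The Hermite expansion $e^{tZ-t^2/2}=\sum_n\mathrm{He}_n(Z)\,t^n/n!$ converges in $L^2$ for every $t$. Hence $\sigma^n(Gw)^{(n)}(b)=\mathbb E[w(b+\sigma Z)\,\mathrm{He}_n(Z)]$. For $n\ge1$, the variable $\mathrm{He}_n(Z)$ has mean zero and variance $n!$. The Cauchy–Schwarz inequality completes the proof. *Q.E.D.*

PROOF OF THEOREM 2: (1) Take $I=[0,R]$. Pay has standard deviation at most $\bar w/2$, and $c^{(n)}=0$. Lemma 3 gives Assumption 1 with the stated constants. For every contract,

$$
V(w,0)-V(w,R)\ge c(R)-\bar w\ge\bar w/2.
$$

Since $r(R)=R$ and $n!\ge(n/e)^n$,

$$
\kappa\,r(R)^n\le\frac{\bar w}2\left(\frac{eR^2}{n\sigma^2}\right)^{n/2}\le\frac{\bar w}2.
$$

Thus Assumption 2(ii) holds, and Theorem 1 applies for every $\underline V$. For fixed $a$ and $x$, constraint (5.a) depends on $w$ only through $Gw(a)$ and $n$ divided differences of $Gw$. These functionals certify the pair.

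(2) We construct a contract under which expected utility is very flat at $a$. The construction converts a polynomial into a trigonometric polynomial by the arcsine series, a device also used by van Apeldoorn et al. (2020).

Define $t$ by $c(1+t)=\bar w/3$. Then $t\ge1$. Convexity and $c(0)=0$ give $c(\tfrac92(1+t))\ge3\bar w/2$, so $R\le9t$. Put $\lambda=\pi/(2t)$, and let $m$ be the largest even integer with $m\lambda^2\sigma^2\le1/2$. Since $81\pi^2<800$,

$$
m>\frac{2t^2}{\pi^2\sigma^2}-2\ge\frac{R^2}{400\,\sigma^2}-2\ge2. \tag{7}
$$

Let $y(b)=\sin\lambda(b-a)$. For $1\le j\le m$, define

$$
w_j(s)=\mathbb E\big[\sin^j\lambda(s-a+\mathrm i\sigma Z)\big].
$$

This function is real by the symmetry of $Z$. Averaging over the imaginary shift multiplies $e^{\mathrm i\nu s}$ by $e^{\nu^2\sigma^2/2}$, and $G$ multiplies it by the reciprocal. Therefore $Gw_j=y^j$. For real $u$ and $v$ we have $|\sin(u+\mathrm iv)|\le\cosh v\le e^{v^2/2}$, so

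$$
|w_j(s)|\le\mathbb E\,e^{j\lambda^2\sigma^2Z^2/2}=(1-j\lambda^2\sigma^2)^{-1/2}\le\sqrt2. \tag{8}
$$

For $b\in A$ we have $|\lambda(b-a)|\le\pi/2$, and hence $b=a+\lambda^{-1}\arcsin y(b)$. The Taylor coefficients of the arcsine are nonnegative and sum to $\pi/2$. The polynomial $c(a+\cdot)$ also has nonnegative coefficients. Consequently, on $A$,

$$
c(b)-c(a)=\sum_{j\ge1}\gamma_j\,y(b)^j,\qquad\gamma_j\ge0,\qquad\sum_{j\ge1}\gamma_j=c(a+t)-c(a)\le\frac{\bar w}3.
$$

Consider the contract

$$
w=\frac{\bar w}2+\sum_{j<m}\gamma_jw_j-\Big(\sum_{j\ge m}\gamma_j\Big)w_m.
$$

By (8), $|w-\bar w/2|\le\sqrt2\,\bar w/3<\bar w/2$. Thus $w$ belongs to $W$ and is bounded away from the floor and the cap. For $b\in A$,

$$
V(w,a)-V(w,b)=\sum_{j\ge m}\gamma_j\big(y(b)^m+y(b)^j\big).
$$

Because $m$ is even and $|y|\le1$, it follows that

$$
0\le V(w,a)-V(w,b)\le\bar w\,y(b)^m. \tag{9}
$$

In particular, $(w,a)$ is incentive compatible.

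Now take any $k\le m-2$ linear functionals. They all vanish on some combination $h=\sum_{j=1}^{m-1}\xi_jw_j$ with $\xi\ne0$. Choose $\varepsilon>0$ so small that $w\pm\varepsilon h\in W$. The function $Gh=\sum_j\xi_jy^j$ has a zero at $a$ of order less than $m$. By (9), some $b\in A$ close to $a$ satisfies

$$
\varepsilon|Gh(b)|>V(w,a)-V(w,b).
$$

Under one of the contracts $w\pm\varepsilon h$, the agent strictly prefers $b$ to $a$. The functionals cannot distinguish that contract from $w$. Certification therefore requires at least $m-1$ functionals, and (7) gives the bound. *Q.E.D.*

### 5.3. *The Form of Optimal Contracts*

Theorem 2 reduces the number of constraints but leaves the contract infinite-dimensional. For a risk-neutral principal, it also confines the optimal contract to a finite-dimensional family.

COROLLARY 2: *Let Assumption 3 hold, and let $n$ be as in Theorem 2(1). Suppose that $U(w,a)=B(a)-\mathbb E\,\psi(w(a+\sigma Z))$, where the money cost of utility $\psi:[0,\bar w]\to\mathbb R$ is continuous and strictly convex. If $(w^*,a^*)$ solves (1), there is a function*

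$$
g(s)=\sum_iq_i(s)\,e^{(b_i-a^*)s/\sigma^2},
$$

*with $b_i\in A$ and polynomials $q_i$ having at most $n+1$ coefficients in total, such that one of the following formulas holds for almost every $s$:*

$$
w^*(s)=\arg\min_{u\in[0,\bar w]}\{\psi(u)-u\,g(s)\}\qquad\text{or}\qquad w^*(s)=\bar w\,\mathbf 1\{g(s)>0\}.
$$

PROOF: Choose nodes $x$ that make $(w^*,a^*)$ feasible in (5). Let $b_i$ be the distinct entries of $(a^*,x_1,\dots,x_n)$, with multiplicities $m_i$. Let $\Lambda w\in\mathbb R^{n+1}$ list the derivatives $(Gw)^{(j)}(b_i)$ for $0\le j<m_i$. Every $w\in W$ with $\Lambda w=\Lambda w^*$ is feasible together with $a^*$. So $w^*$ minimizes $C(w)=\mathbb E\,\psi(w(a^*+\sigma Z))$ among these contracts.

For $\mu\in\mathbb R^{n+1}$, differentiation of the normal density gives $\mu\cdot\Lambda w=\mathbb E[(wg)(a^*+\sigma Z)]$, with $g$ of the stated form. If $\mu\ne0$, then $g$ is a nonzero analytic function and vanishes only on a null set.

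If $\Lambda w^*$ is a boundary point of the convex set $\Lambda(W)$, then $w^*$ maximizes $\mu\cdot\Lambda w$ over $W$ for some $\mu\ne0$. This gives the second formula. Otherwise the finite convex function $z\mapsto\inf\{C(w)\mid w\in W,\ \Lambda w=z\}$ on $\Lambda(W)$ has a subgradient $\mu$ at the interior point $\Lambda w^*$. Then $w^*$ minimizes $C(w)-\mu\cdot\Lambda w$ over $W$. Pointwise minimization gives the first formula. *Q.E.D.*

The formula of Holmström (1979) corresponds to affine $g$. Formulas with additional likelihood ratios appear in Mirrlees (1999), Araujo and Moreira (2001), and Ke and Ryan (2018). Here the number of terms is bounded from the primitives, and no constraint qualification is needed. The argument does not determine the signs of the coefficients.

### 5.4. *Application: Executive Compensation*

Consider the compensation model in Renner and Schmedders (2015, Section 5.2). After their change of variable, the logarithm of the stock price is normal with mean $b\in[0,1]$ and standard deviation $1/2$, and the cost of effort is $3b^4/4$.

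Take $I=[-1/4,1]$. Let $W$ be any set of contracts that are nondecreasing in the stock price and under which utility from pay has standard deviation at most $50$ for all $b\in I$. Pay need not be bounded, and it may combine salary, stock, bonuses, and options with any strike prices. Monotonicity gives

$$
V(w,0)-V(w,-1/4)\ge3/1024>0.0029.
$$

For $n=30$, Lemma 3 permits $\kappa_\pm=\pm50\cdot2^{30}/\sqrt{30!}$. Since $r(-1/4)=5/4$,

$$
\kappa\,r(-1/4)^{30}=\frac{50\,(5/2)^{30}}{\sqrt{30!}}<0.0027.
$$

By Theorem 1, thirty free nodes give an exact reformulation for this entire class of contracts.

## 6. THE NORMAL MODEL FOR $A\subset\mathbb R^L$

With several tasks, Renner and Schmedders obtain only a relaxation, because nonnegative polynomials need not have sum of squares representations of bounded degree. In the normal model there is a further obstruction, which does not depend on how nonnegativity is expressed.

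Let $Z$ now be standard normal in $\mathbb R^L$, and let $W$ consist of all measurable functions $w:\mathbb R^L\to[0,\bar w]$. As before, $V(w,b)=Gw(b)-c(b)$.

THEOREM 3: *Let $L\ge2$, let $A\subset\mathbb R^L$ be compact, and let $c$ be a polynomial that is nonnegative on $A$. Fix $\sigma>0$ and an interior point $a$ of $A$. For all sufficiently large $\bar w$, there is an incentive-compatible pair $(w,a)$ that no finite set of linear functionals certifies.*

PROOF: Choose a sphere $\Sigma\subset A$ through $a$, with center $z$ and radius $\tau>0$. Put

$$
t(b)=\frac{|b-z|^2-\tau^2}{4\sigma^2}.
$$

The function $e^{-t}$ is proportional to a normal density with variance $2\sigma^2$ in each coordinate. It is thus the image under $G$ of a multiple of a normal density with variance $\sigma^2$ in each coordinate. The operator $G$ commutes with differentiation, and the partial derivatives of $e^{-t}$ span all its polynomial multiples. Hence every polynomial multiple of $e^{-t}$ is the image under $G$ of a bounded function.

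Choose a bounded $w_0$ with $Gw_0=(1+c)(1+t)e^{-t}$. For $\bar w>2\sup|w_0|$, let $w=\bar w/2+w_0$. Then

$$
V(w,b)=\frac{\bar w}2+1-\big(1+c(b)\big)\Big(1-\big(1+t(b)\big)e^{-t(b)}\Big).
$$

We have $(1+t)e^{-t}\le1$, with equality only at $t=0$. The set of best responses is therefore $\Sigma$.

Take any $k$ linear functionals. Choose bounded functions $h_1,\dots,h_{k+1}$ with $Gh_j(b)=(b_1-a_1)^je^{-t(b)}$. All $k$ functionals vanish on some nontrivial combination $h$ of these functions. We have $Gh(a)=0$. Since $L\ge2$, the coordinate $b_1$ takes infinitely many values on $\Sigma$, so $Gh(b)\ne0$ for some $b\in\Sigma$. For small $\varepsilon>0$, both contracts $w\pm\varepsilon h$ belong to $W$. Under one of them the agent strictly prefers $b$ to $a$. *Q.E.D.*

## 7. CONCLUSION

For scalar effort, interpolation represents the incentive constraint exactly once the principal chooses the nodes, provided that derivative bounds are known and a sign or variation condition holds. One program then covers concave expected utility, polynomial expected utility, and the normal model with polynomial cost and bounded pay. In the normal model with a sufficiently high cap and small noise, the number of nodes has the smallest possible order among all descriptions by linear functionals. With several tasks and a high cap, no finite description of that kind exists.

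We have not determined the best constant in the order $R^2/\sigma^2$. It also remains open how many nodes are needed if only the optimal contracts of a risk-neutral principal must be certified.

## REFERENCES

ARAUJO, A., AND H. MOREIRA (2001): "A General Lagrangian Approach for Non-Concave Moral Hazard Problems," *Journal of Mathematical Economics*, 35, 17–39.

AZEVEDO, E. M., AND I. WOLFF (2026): "Broad Validity of the First-Order Approach in Moral Hazard," arXiv:2506.18873, version of September 2026.

CHENEY, E. W. (1966): *Introduction to Approximation Theory*. New York: McGraw-Hill.

CHEVILLARD, S., J. HARRISON, M. JOLDEŞ, AND C. LAUTER (2011): "Efficient and Accurate Computation of Upper Bounds of Approximation Errors," *Theoretical Computer Science*, 412, 1523–1543.

DE BOOR, C. (2005): "Divided Differences," *Surveys in Approximation Theory*, 1, 46–69.

DE BOOR, C., AND A. PINKUS (1978): "Proof of the Conjectures of Bernstein and Erdős Concerning the Optimal Nodes for Polynomial Interpolation," *Journal of Approximation Theory*, 24, 289–303.

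FLOUDAS, C. A., AND O. STEIN (2007): "The Adaptive Convexification Algorithm: A Feasible Point Method for Semi-Infinite Programming," *SIAM Journal on Optimization*, 18, 1187–1208.

GABRIELOV, A. M. (1968): "Projections of Semi-Analytic Sets," *Functional Analysis and Its Applications*, 2, 282–291.

HOLMSTRÖM, B. (1979): "Moral Hazard and Observability," *Bell Journal of Economics*, 10, 74–91.

JEWITT, I. (1988): "Justifying the First-Order Approach to Principal–Agent Problems," *Econometrica*, 56, 1177–1190.

KARLIN, S. (1963): "Representation Theorems for Positive Functions," *Journal of Mathematics and Mechanics*, 12, 599–617.

KE, R., AND C. T. RYAN (2018): "A General Solution Method for Moral Hazard Problems," *Theoretical Economics*, 13, 1425–1481.

KIRKEGAARD, R. (2017): "A Unifying Approach to Incentive Compatibility in Moral Hazard Problems," *Theoretical Economics*, 12, 25–51.

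KNASTER, B., C. KURATOWSKI, AND S. MAZURKIEWICZ (1929): "Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe," *Fundamenta Mathematicae*, 14, 132–137.

MICCHELLI, C. A., T. J. RIVLIN, AND S. WINOGRAD (1976): "The Optimal Recovery of Smooth Functions," *Numerische Mathematik*, 26, 191–200.

MIRRLEES, J. A. (1999): "The Theory of Moral Hazard and Unobservable Behaviour: Part I," *Review of Economic Studies*, 66, 3–21.

PAPP, D. (2017): "Semi-Infinite Programming Using High-Degree Polynomial Interpolants and Semidefinite Programming," *SIAM Journal on Optimization*, 27, 1858–1879.

POLYANSKIY, Y., AND Y. WU (2020): "Self-Regularizing Property of Nonparametric Maximum Likelihood Estimator in Mixture Models," arXiv:2008.08244.

RENNER, P., AND K. SCHMEDDERS (2015): "A Polynomial Optimization Approach to Principal–Agent Problems," *Econometrica*, 83, 729–769.

ROGERSON, W. P. (1985): "The First-Order Approach to Principal–Agent Problems," *Econometrica*, 53, 1357–1367.

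VAN APELDOORN, J., A. GILYÉN, S. GRIBLING, AND R. DE WOLF (2020): "Quantum SDP-Solvers: Better Upper and Lower Bounds," *Quantum*, 4, 230.
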